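# UNDER-PARAMETERIZED RANDOM CONVOLUTIONAL NETWORKS CONTAIN STRONG LOTTERY TICKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The strong lottery ticket hypothesis asserts that a random neural network can be pruned, with no training, to approximate a given target. Da Cunha, Natale and Viennot proved it for convolutional neural networks (CNNs) whose kernels have $\ell_1$ norm at most 1, using a random CNN logarithmically larger than the target. We show that, under the same hypotheses and at the same depth, the random CNN can be much *smaller* than the target: its size need not depend on the target's hidden widths. For targets with $k$ parameters and equal widths, at fixed depth, kernel size and accuracy, the size falls from $O(k\log k)$ to $O(\sqrt k\log k)$. For equal widths and bounded depth, our bounds on the size of the random network and on the size of the ticket are optimal up to logarithmic factors. For a single layer, we show that the remaining logarithm is necessary.

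## 1 INTRODUCTION

Frankle & Carbin (2019) observed that randomly initialized networks contain sparse subnetworks that train well in isolation. Ramanujan et al. (2020) found subnetworks that are accurate before any training, which led to the *strong lottery ticket hypothesis* (SLTH). Malach et al. (2020) proved it for dense networks with polynomial over-parameterization, and Pensia et al. (2020) and Orseau et al. (2020) reduced the overhead per weight to a logarithm.

Da Cunha et al. (2022) treated convolutions. They showed that a random CNN with $2\ell$ layers and $O\big(k\log\frac{k\ell}{\min\{\varepsilon,\delta\}}\big)$ parameters contains, with probability $1-\delta$, an $\varepsilon$-approximation of every CNN of a given architecture with $\ell$ layers, $k$ parameters and kernels of $\ell_1$ norm at most 1. Their proof, like those of its later extensions, solves one random subset sum (RSS) problem for each target weight. Such a proof cannot give a random network smaller than the target.

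**Our contributions.** We improve this theorem by a polynomial factor. The targets, the uniform error guarantee, the weight distribution, the depth and the kernel sizes all stay the same. Only the numbers of channels change.

> **Informal version of Theorem 1.** Consider CNNs with $\ell$ layers, $c_0$ input channels, $c_\ell$ output channels, *any* numbers of hidden channels, and $d\times d$ kernels of $\ell_1$ norm at most 1. With probability $1-\delta$, all of them can be approximated within $\varepsilon$ by pruning one random CNN with $2\ell$ layers and
> $$O\Big(\Big(\frac{d^2c_0+c_\ell}{\varepsilon}+\frac{\ell d^3}{\varepsilon^{3/2}}\Big)\log\frac{\ell d c_0c_\ell}{\varepsilon\delta}\Big)$$
> parameters.

We complement this with lower bounds. Suppose that every layer has $c$ channels and that $\ell\ge2$ is bounded, so that $k=\Theta(d^2c^2)$. Up to logarithms, the optimal size of a random network of this form is $d^2c\min\{c,1/\varepsilon\}$. The optimal number of weights kept by the masks is smaller still, namely $d^2c\min\{c,\varepsilon^{-2/3}\}$.

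**Roadmap.** Section 2 states the results with the ideas of their proofs. Section 3 proves the lemmas, and the appendices prove the theorems.

### 1.1 Related Work

Burkholz (2022) extends the SLTH for CNNs to signed inputs, other activations, residual connections and depth $\ell+1$. Ferbach et al. (2023) treat equivariant networks, and da Cunha et al. (2023) treat structured pruning. Natale et al. (2024) bound the sparsity of tickets, and Kumar & Natale (2026) unify quantized and continuous versions. Several of these works allow larger target classes than ours. Applied to the class studied here, their bounds still require a random network at least as large as the target. The lower bound of Pensia et al. (2020) concerns the larger class of matrices with bounded spectral norm, so it does not conflict with Theorem 1.

Width-independent compression has been studied outside the SLTH. Barron & Klusowski (2018), the closest such work, sample paths in dense networks under entrywise $\ell_1$ constraints. They obtain widths of order $\ell^2/\varepsilon^2$, with error measured in $L^2$ for a fixed input distribution. E & Wojtowytsch (2020), Rauchwerger et al. (2026) and Wang et al. (2026) give width-independent bounds under other hypotheses. Our Lemma 1 gives uniform error at width $O(1/\varepsilon)$, whatever the depth.

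We use several known ideas. Lemma 1 combines Stechkin's tail estimate for sorted sequences with a hyperbolic cross (see Dũng et al., 2018). Lemma 2 uses Maurey's sampling method (Pisier, 1981). Lemma 3 runs two known RSS constructions side by side: that of da Cunha et al. (2022), with one block of channels per output, and that of Pensia et al. (2020) and Burkholz (2022), with one block per input. Comparing the number of masks with the size of a packing, as in Theorem 2(c), follows Pensia et al. (2020).

## 2 THEORETICAL RESULTS

We write $*$ for convolution, $\odot$ for the entrywise product and $\sigma$ for the ReLU. For a tensor, $\|\cdot\|_1$ is the sum of the absolute values of the entries, $\|\cdot\|_{\max}$ is the largest of them, and $\|\cdot\|_0$ is the number of nonzero entries. For two networks,
$$\|f-g\|=\sup_{\mathbf X\in[0,1]^{D\times D\times c_0}}\|f(\mathbf X)-g(\mathbf X)\|_{\max}.$$

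As in da Cunha et al. (2022), $\mathcal F$ is the class of functions
$$f(\mathbf X)=\mathbf K^\ell*\sigma(\mathbf K^{\ell-1}*\cdots\sigma(\mathbf K^1*\mathbf X)),\qquad \mathbf K^i\in\mathbb R^{d_i\times d_i\times c_{i-1}\times c_i},\quad\|\mathbf K^i\|_1\le1 .$$

We often view a kernel in $\mathbb R^{d\times d\times c\times c'}$ as a $d^2c\times c'$ matrix, whose columns are the *filters*. A *line* is a row or a column. A kernel is *covered by $r$ lines* if some set of at most $r$ lines contains all its nonzero entries.

Fix $\varepsilon,\delta\in(0,1/2]$ and put
$$m=\lceil4/\varepsilon\rceil,\qquad h=\lceil\varepsilon^{-2/3}\rceil,\qquad R=1+\sum_{i=1}^\ell(d_i-1).$$
Let $\tilde c_0=c_0$, $\tilde c_\ell=c_\ell$, and $\tilde c_i=\min\{c_i,m\}$ for $0<i<\ell$. Let $\tilde{\mathcal F}$ be defined like $\mathcal F$ with $\tilde c_i$ in place of $c_i$. Finally, set
$$r_1=\min\{c_1,\ d_1^2c_0,\ m\},\qquad r_i=\min\{c_i,\ d_i^2c_{i-1},\ m,\ \lfloor4d_i\sqrt m\rfloor\}\quad(i\ge2).$$

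The first step extracts a small core from the target.

**Lemma 1** (Core of a CNN). *For every $f\in\mathcal F$ there is $f'\in\tilde{\mathcal F}$ with $\|f-f'\|\le1/m$ whose $i$-th kernel has at most $m$ nonzero filters and is covered by $r_i$ lines. For $i\ge2$, this kernel has $O(d_i^2m\log m)$ nonzero entries.*

*Proof idea.* We rank the filters of each layer by norm. We drop filters of large rank, and connections whose two ranks have a large product. Any mass outside the top filter of a layer makes that layer a contraction, which damps the errors made in all other layers. The total error is therefore independent of the depth. □

The first layer cannot be made narrower in general, but it can be made sparser.

**Lemma 2** (Sparse first layer). *Let $\ell\ge2$ and let $f'$ be as in Lemma 1. Its first kernel can be replaced by one with $O(h(c_0R^2+h))$ nonzero entries, without enlarging its support or its $\ell_1$ norm, so that the resulting network $f''$ satisfies $\|f'-f''\|\le\varepsilon/4$.*

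*Proof idea.* We keep $h$ filters and subsample the entries of the others. Each subsampled filter may be inaccurate on some input, but no input makes many of them inaccurate at once. □

Next, the number of random channels needed for a kernel is governed by the number of lines that cover it.

**Lemma 3** (Convolutional layer). *There is an absolute constant $C_0$ with the following property. Let $\theta,\eta\in(0,1/2]$, $t=\lceil C_0\log\frac{rd^2cc'}{\theta\eta}\rceil$ and $n\ge rt$. Let $\mathbf U\in\mathbb R^{d\times d\times c\times n}$ and $\mathbf V\in\mathbb R^{1\times1\times n\times c'}$ have i.i.d. $\mathrm{Unif}([-1,1])$ entries. With probability at least $1-\eta$, for every $\mathbf K\in[-1,1]^{d\times d\times c\times c'}$ covered by $r$ lines, there are binary masks $\mathbf S,\mathbf T$ and a kernel $\hat{\mathbf K}$ such that*
$$(\mathbf V\odot\mathbf T)*\sigma((\mathbf U\odot\mathbf S)*\mathbf X)=\hat{\mathbf K}*\mathbf X\quad\text{for all }\mathbf X\ge0,$$
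*with $\|\hat{\mathbf K}-\mathbf K\|_{\max}\le\theta$ and $\|\mathbf S\|_0+\|\mathbf T\|_0\le2t\|\mathbf K\|_0$.*

*Proof idea.* Each line receives $t$ hidden channels. The RSS problems of entries on a common line can share these channels without interfering. □

Together, the lemmas give the main result.

**Theorem 1** (Convolutional network). *There is an absolute constant $C$ with the following property. For $i\in[\ell]$, let*
$$n_i\ge C\,r_i\Lambda_i,\qquad\text{where}\quad\Lambda_i=\log\frac{\tilde c_{i-1}\tilde c_id_i^2\ell}{\min\{\varepsilon,\delta\}}.$$
*Let $\mathbf L^{2i-1}\in\mathbb R^{d_i\times d_i\times\tilde c_{i-1}\times n_i}$ and $\mathbf L^{2i}\in\mathbb R^{1\times1\times n_i\times\tilde c_i}$ have i.i.d. $\mathrm{Unif}([-1,1])$ entries. For binary masks $\mathbf S=(\mathbf S^1,\dots,\mathbf S^{2\ell})$, define*
$$g_{\mathbf S}(\mathbf X)=(\mathbf L^{2\ell}\odot\mathbf S^{2\ell})*\sigma\big(\cdots\sigma((\mathbf L^1\odot\mathbf S^1)*\mathbf X)\big).$$
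*Then, with probability at least $1-\delta$, for every $f\in\mathcal F$ there is $\mathbf S$ with $\|f-g_{\mathbf S}\|<\varepsilon$.*

*Moreover, let $\Lambda=\max_i\Lambda_i$ and $k=\sum_id_i^2c_{i-1}c_i$. If $\ell\ge2$, the masks can be chosen to keep only*
$$O\Big(\Lambda\cdot\min\Big\{k,\ h(c_0R^2+h)+\sum_{i\ge2}d_i^2\,m\log m\Big\}\Big)$$
*weights.*

*Proof idea.* We apply Lemma 3 to each layer of the network given by Lemmas 1 and 2. See Appendix A. □

For comparison, da Cunha et al. (2022) require the same condition with $c_i$ in place of both $r_i$ and $\tilde c_i$. The next two theorems show that little room remains.

**Theorem 2** (Lower bounds). *Let $\ell\ge2$, $c_0=\dots=c_\ell=c\ge2$, $d_1=\dots=d_\ell=d\le D$ and $\varepsilon\le1/100$. Let $g$ be a CNN with $P$ parameters and arbitrary depth and weights. Suppose that every $f\in\mathcal F$ is at distance less than $\varepsilon$ from some pruning of $g$. Then:*

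*(a) the first layer of $g$ has $\Omega(\min\{c,1/\varepsilon\})$ filters;*

*(b) if $\ell=2$ and the last kernel of $g$ is $1\times1$, that kernel has $\Omega(\min\{c,1/\varepsilon,d/\sqrt\varepsilon\})$ input channels;*

*(c) for some $f\in\mathcal F$, every such pruning keeps $\Omega\big(d^2c\min\{c,\varepsilon^{-2/3}\}/\log(P+1)\big)$ weights.*

*Proof idea.* Parts (a) and (b) are dimension arguments. Part (c) uses targets whose neurons can be switched off one by one by the input. See Appendix B. □

**Theorem 3** (The logarithm is necessary). *Fix $r\in\mathbb N$ and $\varepsilon\le1/(32r)$. Let $\ell=1$, $c_1\ge r$, $D\ge d_1$ and $N=d_1^2c_0$. Let $f\in\mathcal F$ have its first $r$ filters identically equal to $1/(rN)$, and its other filters zero. If $n_1\le\frac r4\log_2N$, the probability that some $\mathbf S$ satisfies $\|f-g_{\mathbf S}\|<\varepsilon$ tends to $0$ as $N\to\infty$.*

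*Proof idea.* There is only one target, so a packing argument does not apply. We show that a successful ticket must be linear on a large cube. It must then produce $\Omega(r)$ simultaneous cancellations of order $1/N$ at half of the input coordinates, which is too unlikely. See Appendix C. □

### 2.1 Discussion on Theorem 1

**Size analysis.** The random network has $\sum_in_i(d_i^2\tilde c_{i-1}+\tilde c_i)$ parameters. Taking the least admissible $n_i$ gives the bound in the introduction. Since $r_i\le\min\{c_i,d_i^2c_{i-1}\}$, the size is also always $O(k\Lambda)$. Thus it never exceeds the earlier bound by more than a constant factor.

The table compares the bounds for equal widths $c$, equal kernel sizes $d$ and bounded $\ell\ge2$, omitting logarithms.

| Quantity | da Cunha et al. (2022) | Theorem 1 | Matching lower bound |
|---|---|---|---|
| $n_1$ | $c$ | $\min\{c,1/\varepsilon\}$ | Theorem 2(a) |
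| $n_i$ for $i\ge2$ | $c$ | $\min\{c,1/\varepsilon,d/\sqrt\varepsilon\}$ | Theorem 2(b), for $\ell=2$ |
| Random parameters | $d^2c^2$ | $d^2c\min\{c,1/\varepsilon\}$ | Theorem 2(a), for a $d\times d$ first kernel |
| Weights kept | $d^2c^2$ | $d^2c\min\{c,\varepsilon^{-2/3}\}$ | Theorem 2(c) |

For $\ell=1$, $c_0=c_1\to\infty$, and fixed $\delta$ and $\varepsilon\le1/32$, Theorems 1 and 3 determine the optimal width up to absolute constants. It is $\Theta(\varepsilon^{-1}\log k)$.

**Limitations.** We retain the hypothesis of non-negative inputs. The gain appears once the widths exceed about $\min\{1/\varepsilon,d/\sqrt\varepsilon\}$. It also relies on the norm bound applying to the whole kernel, as it does in the original theorem. Trained kernels often have much larger norms, and we make no empirical claim. We do not prove the size optimal when $c_0$ is small, or when $\ell$ is unbounded and much larger than $c\sqrt\varepsilon/d$. The logarithm is shown to be necessary only for one layer.

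**Generalizations.** The approximation statement of Theorem 1 extends to larger classes. Let $1\le q<\infty$, and assume only that the $q$-th powers of the $\ell_1$ norms of the filters in each layer sum to at most 1. Then the statement holds with $m=\lceil(2\ell)^{q-1}(4/\varepsilon)^q\rceil$. The one change to the proof is given at the end of Section 3.2.

## 3 TECHNICAL ANALYSIS

### 3.1 Notation and Conventions

We use the convolution of da Cunha et al. (2022). For a pixel $p\in[D]^2$,
$$(\mathbf K*\mathbf X)_{p,j}=\sum_{a\in\{0,\dots,d-1\}^2}\ \sum_{j'}K_{a,j',j}\,X_{p-a,j'},$$
where $\mathbf X$ is zero outside $[D]^2$. The rows of $\mathbf K$ are indexed by the pairs $e=(a,j')$, and we call $a$ the *offset*.

Let $\|\mathbf K\|_*$ be the largest $\ell_1$ norm of a filter. The triangle inequality gives
$$\|\mathbf K*\mathbf X\|_{\max}\le\|\mathbf K\|_*\,\|\mathbf X\|_{\max}.\tag{1}$$
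We use throughout that $\sigma$ is 1-Lipschitz and that $\sigma(0)=0$.

### 3.2 Core Extraction (Proof of Lemma 1)

In each layer $i$, give the filters, and the corresponding channels, ranks $0,1,2,\dots$ in order of decreasing $\ell_1$ norm. Let $b^i_j$ be the norm of the filter of rank $j$, and let $\beta_i=b^i_0=\|\mathbf K^i\|_*$. Since the norms sum to at most 1,
$$j\,b^i_j\le b^i_1+\dots+b^i_j\le1-\beta_i\qquad(j\ge1).\tag{2}$$

Obtain $\bar{\mathbf K}^i$ from $\mathbf K^i$ by setting to zero:

- every filter of rank $j\ge m$;
- if $i\ge2$, every entry that joins an input channel of rank $j'$ to an output channel of rank $j$ with $jj'\ge m$.

**Error.** Let $f_i$ use the kernels $\bar{\mathbf K}^1,\dots,\bar{\mathbf K}^i,\mathbf K^{i+1},\dots,\mathbf K^\ell$, so that $f_0=f$. Layer $i$ receives the same input $\mathbf Y$ in $f_{i-1}$ and in $f_i$. By (1), $\|\mathbf Y\|_{\max}\le\prod_{s<i}\beta_s$. If $i\ge2$, the channel of $\mathbf Y$ of rank $j'$ obeys the finer bound $b^{i-1}_{j'}\prod_{s<i-1}\beta_s$.

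Consider the channel of rank $j$ in $(\mathbf K^i-\bar{\mathbf K}^i)*\mathbf Y$. If $j\ge m$, then by (2) its entries have absolute value at most
$$\frac{1-\beta_i}{m}\prod_{s<i}\beta_s.$$
If $j<m$, the channel vanishes unless $i\ge2$ and $j\ge1$. In that case it reads only channels of rank $j'\ge m/j$, so its entries have absolute value at most
$$b^i_j\max_{j'\ge m/j}b^{i-1}_{j'}\prod_{s<i-1}\beta_s\le\frac{(1-\beta_i)(1-\beta_{i-1})}{m}\prod_{s<i-1}\beta_s.$$

The later layers multiply the error by at most $\prod_{s>i}\beta_s$. Summing over $i$ gives
$$\|f-f_\ell\|\le\frac1m\Bigg[\sum_{i=1}^\ell(1-\beta_i)\prod_{s\ne i}\beta_s+\sum_{i=2}^\ell(1-\beta_i)(1-\beta_{i-1})\prod_{s\notin\{i-1,i\}}\beta_s\Bigg].\tag{3}$$
The summands in the bracket are distinct terms of the expansion of $\prod_s(\beta_s+(1-\beta_s))=1$, all of whose terms are non-negative. Hence $\|f-f_\ell\|\le1/m$.

**Structure.** The hidden channels of rank at least $m$ vanish identically in $f_\ell$. Deleting them and their outgoing weights gives $f'\in\tilde{\mathcal F}$. Its $i$-th kernel has at most $\min\{c_i,m\}$ nonzero columns and at most $d_i^2c_{i-1}$ rows.

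Now let $i\ge2$. The surviving pairs of ranks satisfy $j,j'<m$ and $jj'<m$. There are at most $2m+\sum_{j=1}^{m-1}m/j=O(m\log m)$ such pairs, and each accounts for $d_i^2$ entries.

It remains to find a cover by $4d_i\sqrt m$ lines. If $d_i\ge\sqrt m$, the nonzero columns suffice. Otherwise, take the columns of rank $j<d_i\sqrt m$, of which there are at most $2d_i\sqrt m$. Every other nonzero entry has $j'<\sqrt m/d_i$. These entries lie in at most $d_i^2\lceil\sqrt m/d_i\rceil\le2d_i\sqrt m$ rows. □

For the generalization in Section 2.1, inequality (2) becomes $j(b^i_j)^q\le1-\beta_i^q$. In (3), the factor $1/m$ becomes $m^{-1/q}$, and the summands become the $q$-th roots of distinct terms of the expansion of $\prod_s(\beta_s^q+(1-\beta_s^q))$. There are fewer than $2\ell$ of them, so Hölder's inequality bounds the error by $(2\ell)^{1-1/q}m^{-1/q}\le\varepsilon/4$.

### 3.3 First Layer Sparsification (Proof of Lemma 2)

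Here $\mathbf K^i$ denotes the $i$-th kernel of $f'$. Let $\boldsymbol w_j$ be the filters of $\mathbf K^1$, and put
$$b_j=\|\boldsymbol w_j\|_1,\qquad a_j=\|\mathbf K^2_{:,:,j,:}\|_1,\qquad\gamma_j=a_jb_j.$$
Both $\sum_ja_j$ and $\sum_jb_j$ are at most 1, so Cauchy–Schwarz gives $\sum_j\sqrt{\gamma_j}\le1$.

Set the filters with $\gamma_j=0$ to zero, which does not change $f'$. Among the others, leave the $h$ with largest $\gamma_j$ unchanged, and let $J$ index the rest. Each $j\in J$ has $\sqrt{\gamma_j}\le1/h$, so
$$\sum_{j\in J}\gamma_j\le1/h.\tag{4}$$

**Sampling.** Put $N'=c_0R^2$, $Q=128(N'+3h)/(\varepsilon^2h)$ and $q_j=\lceil Q\gamma_j\rceil$. For $j\in J$, replace $\boldsymbol w_j$ by the average $\hat{\boldsymbol w}_j$ of $q_j$ independent samples. With probability $|w_{j,e}|/b_j$, a sample equals $b_j\,\mathrm{sign}(w_{j,e})$ times the $e$-th basis vector.

Then $\mathbb E\hat{\boldsymbol w}_j=\boldsymbol w_j$, and neither the support nor the norm grows. By (4), the new kernel has at most
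$$hd_1^2c_0+m+Q/h=O(h(N'+h))$$
nonzero entries, because $\varepsilon^{-2}\le h^3$ and $m\le5h^{3/2}$.

**Error.** The output at a pixel depends on a zero-padded $R\times R$ window $\boldsymbol x\in[0,1]^{N'}$ of the input. Let $\boldsymbol x_s$ be its $d_1\times d_1$ subwindow at offset $s$.

For an output channel $o$, consider the paths through layers $2,\dots,\ell$ that lead from channel $j$ to $o$ with total offset $s$. Let $\pi_o(j,s)$ be the sum, over these paths, of the product of the absolute values of their weights. Applying the Lipschitz bound layer by layer shows that the error in channel $o$ is at most
$$F_o(\boldsymbol x)=\sum_{j\in J}\sum_s\pi_o(j,s)\,\big|\langle\hat{\boldsymbol w}_j-\boldsymbol w_j,\boldsymbol x_s\rangle\big|.$$
This function is the same for every pixel. Also $\sum_s\pi_o(j,s)\le a_j$, because the filters of layers $3,\dots,\ell$ have norm at most 1.

Fix $o$ and $\boldsymbol x$. The inner product of a sample for filter $j$ with $\boldsymbol x_s$ has absolute value at most $b_j$. Therefore
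$$\mathbb EF_o(\boldsymbol x)\le\sum_{j\in J}\frac{\gamma_j}{\sqrt{q_j}}\le\frac1{\sqrt Q}\le\frac\varepsilon8.$$

McDiarmid's inequality (McDiarmid, 1989) states that $\mathbb P(F>\mathbb EF+u)\le\exp(-2u^2/\sum_\nu\Delta_\nu^2)$ if $F$ is a function of independent variables and changing the $\nu$-th one changes $F$ by at most $\Delta_\nu$. Changing one sample for filter $j$ changes $F_o(\boldsymbol x)$ by at most $2\gamma_j/q_j$. By (4), the squares of these bounds sum to $\sum_{j\in J}4\gamma_j^2/q_j\le4/(Qh)$. Hence
$$\mathbb P\big(F_o(\boldsymbol x)>\varepsilon/4\big)\le\exp(-\varepsilon^2Qh/128)=e^{-N'-3h}.$$

The function $F_o$ is convex, so it attains its maximum at one of the $2^{N'}$ vertices of the cube. At most $m$ output channels have a nonzero filter. Since $m2^{N'}e^{-N'-3h}<1$, some outcome of the sampling has $F_o(\boldsymbol x)\le\varepsilon/4$ for all $o$ and $\boldsymbol x$. □

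### 3.4 Convolutional Layer Approximation (Proof of Lemma 3)

Fix $r$ disjoint blocks of $t$ hidden channels. For a block $B$, a row $e$ and a column $j$, the numbers $\sigma(U_{e,u})V_{u,j}$ with $u\in B$ are i.i.d. Apply Theorem 4 (Appendix D) and a union bound over the $rd^2cc'$ triples $(B,e,j)$. With probability at least $1-\eta$, the subset sums of each of these families come within $\theta$ of every point of $[-1,1]$. This event does not depend on $\mathbf K$, and we assume that it holds.

Given $\mathbf K$, assign a separate block to each line of its cover. Assign each nonzero entry $(e,j)$ to one covering line that contains it. In the block of that line, choose a set $I_{e,j}$ with
$$\Big|K_{e,j}-\sum_{u\in I_{e,j}}\sigma(U_{e,u})V_{u,j}\Big|\le\theta.$$
After discarding zero terms, we may assume that $U_{e,u}>0$ for all $u\in I_{e,j}$. Keep the weights $U_{e,u}$ and $V_{u,j}$ for $u\in I_{e,j}$, and prune everything else. This keeps at most $2t\|\mathbf K\|_0$ weights.

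All kept entries of $\mathbf U$ are positive, so the ReLU acts as the identity when $\mathbf X\ge0$. The two layers then compute the convolution with
$$\hat K_{e,j}=\sum_uS_{e,u}T_{u,j}U_{e,u}V_{u,j}.$$

If $u$ belongs to the block of a column, it keeps at most one outgoing weight, namely the one to that column. If $u$ belongs to the block of a row, it keeps at most one incoming weight, namely the one from that row. In both cases, $S_{e,u}T_{u,j}=1$ exactly when $u\in I_{e,j}$, where $I_{e,j}=\emptyset$ for zero entries. Thus $\|\hat{\mathbf K}-\mathbf K\|_{\max}\le\theta$. □

## REFERENCES

A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

R. Burkholz. Convolutional and residual networks provably contain lottery tickets. *ICML*, 2022.

A. da Cunha, E. Natale, and L. Viennot. Proving the strong lottery ticket hypothesis for convolutional neural networks. *ICLR*, 2022.

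A. da Cunha, F. d'Amore, and E. Natale. Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. *NeurIPS*, 2023.

D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

D. Ferbach, C. Tsirigotis, G. Gidel, and A. Bose. A general framework for proving the equivariant strong lottery ticket hypothesis. *ICLR*, 2023.

J. Frankle and M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.

A. Kumar and E. Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.

G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12(1):51–62, 1998.

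E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

E. Natale, D. Ferré, G. Giambartolomei, F. Giroire, and F. Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. *NeurIPS*, 2024.

L. Orseau, M. Hutter, and O. Rivasplata. Logarithmic pruning is all you need. *NeurIPS*, 2020.

A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos. Optimal lottery tickets via subset sum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi, and M. Rastegari. What's hidden in a randomly weighted neural network? *CVPR*, 2020.

L. Rauchwerger, S. Jegelka, and R. Levie. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618, 2026.

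S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

H.-Y. Wang, M. Wang, and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

## A CNN APPROXIMATION (PROOF OF THEOREM 1)

Apply Lemma 3 to each pair $(\mathbf L^{2i-1},\mathbf L^{2i})$ with
$$r=r_i,\qquad\eta=\frac\delta\ell,\qquad\theta=\frac{\varepsilon}{4\ell d_i^2\tilde c_{i-1}}.$$
Since $r_i\le\tilde c_i$, the block size is $t_i=O(\Lambda_i)$. Hence $n_i\ge r_it_i$ for a suitable absolute constant $C$. With probability at least $1-\delta$, the conclusion of the lemma holds for all $i$. Assume that it does.

Let $f\in\mathcal F$. Lemmas 1 and 2 give $f''\in\tilde{\mathcal F}$ with $\|f-f''\|\le\varepsilon/2$, where we take $f''=f'$ if $\ell=1$. The $i$-th kernel $\mathbf K^i$ of $f''$ is covered by $r_i$ lines.

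Choose the masks that Lemma 3 provides for these kernels. Each pair of layers receives a non-negative input, so $g_{\mathbf S}$ equals the $\ell$-layer CNN with kernels $\hat{\mathbf K}^i$. A filter has $d_i^2\tilde c_{i-1}$ entries, so
$$\|\hat{\mathbf K}^i-\mathbf K^i\|_*\le\frac{\varepsilon}{4\ell},\qquad\|\hat{\mathbf K}^i\|_*\le1+\frac{\varepsilon}{4\ell}.$$
Replacing the kernels one at a time and using (1), we get
$$\|f''-g_{\mathbf S}\|\le\sum_{i=1}^\ell\frac{\varepsilon}{4\ell}\Big(1+\frac{\varepsilon}{4\ell}\Big)^{i-1}\le e^{\varepsilon/4}-1<\frac\varepsilon2.$$
Thus $\|f-g_{\mathbf S}\|<\varepsilon$.

The masks keep at most $\sum_i2t_i\|\mathbf K^i\|_0$ weights. The sum $\sum_i\|\mathbf K^i\|_0$ is at most $k$, and Lemmas 1 and 2 give the other bound in the statement. □

## B LOWER BOUNDS (PROOF OF THEOREM 2)

In (a) and (c) we build two-layer targets with one non-negative output channel. Any further layers copy this channel using a single weight 1. All unspecified weights and inputs are zero.

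**(a)** Let $r=\lfloor\min\{c/2,1/(16\varepsilon)\}\rfloor$. For $\boldsymbol y\in[-1,1]^r$, give channels $2j-1$ and $2j$ at pixel $(1,1)$ the values $x_{2j-1}=(1+y_j)/2$ and $x_{2j}=(1-y_j)/2$. Using offset 0 only, some target in $\mathcal F$ has at that pixel the output
$$f(\boldsymbol y)=\sum_{j=1}^r\frac1r\,\sigma\Big(\frac{x_{2j-1}-x_{2j}}{2r}\Big)=\frac1{2r^2}\sum_{j=1}^r\sigma(y_j).$$

Suppose that the first layer of $g$ has at most $r/2$ filters, and fix a pruning. Its output at pixel $(1,1)$ is determined by the first layer at that pixel, hence by at most $r/2$ affine functions of $\boldsymbol y$. It is therefore constant on $E\cap[-1,1]^r$ for some linear subspace $E$ of dimension at least $r/2$.

A vertex $\boldsymbol y$ of this polytope has at least $r/2$ coordinates equal to $\pm1$. Replacing $\boldsymbol y$ by $-\boldsymbol y$ if needed, at least $r/4$ of them equal 1. Then $f(\boldsymbol y)-f(\boldsymbol 0)\ge1/(8r)\ge2\varepsilon$. So every pruning has error at least $\varepsilon$, a contradiction.

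**(b)** Let $r=\lfloor\min\{c,1/(4\varepsilon),d/(2\sqrt\varepsilon)\}\rfloor$ and $r'=\lceil r/d^2\rceil$. Then $rr'\le r+r^2/d^2\le1/(2\varepsilon)$.

The first target layer copies $r'$ input channels, each with weight $1/r'$. The second has $r$ filters, each of which reads a different (offset, channel) pair with weight $1/r$. At pixel $(d,d)$, these $r$ outputs range over the whole cube $[0,1/(rr')]^r$, whose side is at least $2\varepsilon$.

If the last kernel of $g$ had fewer than $r$ input channels, the corresponding outputs of any fixed pruning would be orthogonal to some $\boldsymbol\nu\ne0$. An error below $\varepsilon$ would force $|\langle\boldsymbol\nu,\boldsymbol z\rangle|<\varepsilon\|\boldsymbol\nu\|_1$ for all $\boldsymbol z$ in the cube. But this linear form ranges over a closed interval of length at least $2\varepsilon\|\boldsymbol\nu\|_1$, a contradiction.

**(c)** Let $M=\lfloor d^2c/2\rfloor$ and $r=\lfloor\min\{c/2,(92\varepsilon)^{-2/3}\}\rfloor$. Among the $d^2c$ inputs read by a first-layer filter at pixel $(d,d)$, choose disjoint groups $\boldsymbol y\in[0,1]^M$ and $\boldsymbol z\in[0,1]^r$. For $W\in\{0,1\}^{r\times M}$, define
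$$f_W=\sum_{j=1}^r\frac1r\,\sigma\Big(\frac1{2r}\Big(\frac{(W\boldsymbol y)_j}{M}-z_j\Big)\Big).$$
Both kernels have norm at most 1. For $\boldsymbol a\in\{0,1\}^r$, the input $\boldsymbol z=\boldsymbol 1-\boldsymbol a$ gives $f_W=\boldsymbol a^\top W\boldsymbol y/(2r^2M)$.

By Hoeffding's inequality, a Hamming ball of radius $rM/4$ contains at most a fraction $e^{-rM/8}$ of all such matrices. A greedy choice therefore gives at least $e^{rM/8}$ matrices, any two of which differ in at least $rM/4$ entries.

Let $\Delta=W-W'$ for two of them, and let $H_e\le r$ be the number of nonzero entries in column $e$ of $\Delta$. Khinchin's inequality (Szarek, 1976) states that $\mathbb E|\langle\boldsymbol\xi,\boldsymbol v\rangle|\ge\|\boldsymbol v\|_2/\sqrt2$ for independent uniform signs $\boldsymbol\xi$. Hence
$$\max_{\boldsymbol\xi\in\{\pm1\}^r,\ \boldsymbol\zeta\in\{\pm1\}^M}\boldsymbol\xi^\top\Delta\boldsymbol\zeta\ \ge\ \sum_e\sqrt{\frac{H_e}{2}}\ \ge\ \frac{\sum_eH_e}{\sqrt{2r}}\ \ge\ \frac{M\sqrt r}{4\sqrt2}.$$
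Each sign vector is a difference of two $0/1$ vectors. So some $0/1$ vectors $\boldsymbol a,\boldsymbol y$ make $|\boldsymbol a^\top\Delta\boldsymbol y|$ at least a quarter of this value. It follows that
$$\|f_W-f_{W'}\|\ge\frac1{32\sqrt2\,r^{3/2}}\ge2\varepsilon.$$

These targets thus need pairwise distinct masks. At most $(P+1)^s$ masks keep $s$ or fewer weights. Some target therefore requires $s\ge rM/(8\log(P+1))$. □

## C NECESSITY OF THE LOGARITHM (PROOF OF THEOREM 3)

Extra channels can always be pruned, so assume that $n_1=n=\lfloor\frac r4\log_2N\rfloor$. We look only at pixel $(d_1,d_1)$ and the first $r$ outputs. The random weights form matrices $U\in\mathbb R^{N\times n}$ and $V\in\mathbb R^{n\times r}$. A pruning computes
$$g(\boldsymbol x)=\sum_{t=1}^n\boldsymbol v_t\,\sigma(\langle\boldsymbol u_t,\boldsymbol x\rangle),\qquad\boldsymbol x\in[0,1]^N,$$
where $\boldsymbol u_t$ is the masked $t$-th column of $U$ and $\boldsymbol v_t$ is the masked $t$-th row of $V$. All asymptotics are for fixed $r$ and $N\to\infty$.

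**Step 1: two events of probability $1-o(1)$.**

(E1) *For all $t\ne t'$ and $\lambda\in\mathbb R$, at most $2N^{0.9}$ indices $e$ satisfy $|U_{e,t}-\lambda U_{e,t'}|\le N^{-0.1}$.*

This condition says that the point $(U_{e,t},U_{e,t'})$ lies in a strip of probability at most $N^{-0.1}$. Strips in the plane have finite VC dimension. For such a class, the empirical frequencies of $N$ samples are all within $\alpha$ of the true probabilities, except with probability $N^{O(1)}e^{-\Omega(\alpha^2N)}$ (Vapnik & Chervonenkis, 1971). Take $\alpha=N^{-0.1}$ and a union bound over the pairs $(t,t')$.

(E2) *For every mask on $V$, every square submatrix whose kept entries contain a perfect matching has determinant larger than $N^{-1/4}$ in absolute value.*

An $s\times s$ determinant of this kind is affine in a matched entry. Its coefficient is, up to sign, a smaller determinant of the same kind. By induction on $s$, $\mathbb P(|\det|\le\tau^s)\le s\tau$. Take $\tau=N^{-1/(4r)}$ and a union bound over the $(\log N)^{O(1)}$ masked square submatrices.

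**Step 2: a ticket is linear on a large cube.** Assume (E1) and (E2), and suppose that $g$ has error less than $\varepsilon$. Discard the channels with $\boldsymbol v_t=0$.

Start with $G=[N]$. While some $\boldsymbol u_t$ has between 1 and $5N^{0.9}$ nonzero coordinates in $G$, remove these coordinates from $G$. Each channel causes at most one removal, so at the end $|G|=N-o(N)$.

Set the inputs outside $G$ to zero, restrict each $\boldsymbol u_t$ to $G$, and discard those that vanish. Each surviving vector has more than $5N^{0.9}$ nonzero coordinates. Applying (E1) with $\lambda$ and with 0 gives, for surviving $t\ne t'$,
$$\|\boldsymbol u_t\|_1\ge N^{0.8},\qquad\min_\lambda\|\boldsymbol u_{t'}-\lambda\boldsymbol u_t\|_1\ge N^{0.8}.\tag{5}$$

We claim that no surviving form $\langle\boldsymbol u_t,\cdot\rangle$ has a zero in $[1/4,3/4]^G$. Suppose that it vanishes at a point $\boldsymbol x_0$ of this cube. By (5) and duality, each other survivor $t'$ has a vector $\boldsymbol y_{t'}\perp\boldsymbol u_t$ with $\|\boldsymbol y_{t'}\|_{\max}\le1$ and $\langle\boldsymbol u_{t'},\boldsymbol y_{t'}\rangle\ge N^{0.8}$. Put
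$$\boldsymbol x=\boldsymbol x_0+\frac1{8n}\sum_{t'\ne t}\xi_{t'}\boldsymbol y_{t'},\qquad\rho=\frac{N^{0.8}}{16n^2},$$
where the $\xi_{t'}$ are independent and uniform on $[-1,1]$.

Conditioning on all of them except $\xi_{t'}$ shows that $\mathbb P(|\langle\boldsymbol u_{t'},\boldsymbol x\rangle|\le\rho)\le1/(2n)$. So some $\boldsymbol x\in[1/8,7/8]^G$ satisfies $\langle\boldsymbol u_t,\boldsymbol x\rangle=0$ and $|\langle\boldsymbol u_{t'},\boldsymbol x\rangle|>\rho$ for all other survivors $t'$.

Let $\boldsymbol w=(\rho/N)\,\mathrm{sign}(\boldsymbol u_t)$. No other survivor changes sign between $\boldsymbol x-\boldsymbol w$ and $\boldsymbol x+\boldsymbol w$. Hence
$$g(\boldsymbol x+\boldsymbol w)+g(\boldsymbol x-\boldsymbol w)-2g(\boldsymbol x)=\frac\rho N\,\|\boldsymbol u_t\|_1\,\boldsymbol v_t.$$
By (5) and the $1\times1$ case of (E2), the right side has max norm at least $N^{0.35}/(16n^2)$, which tends to infinity. The target is linear, so the left side has max norm at most $4\varepsilon$. This contradiction proves the claim.

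On $[1/4,3/4]^G$ we therefore have $g(\boldsymbol x)=\sum_{e\in G}x_e\boldsymbol z_e$, where $\boldsymbol z_e=\sum_{t\in I_e}U_{e,t}\boldsymbol v_t$ for some $I_e\subseteq[n]$. This cube has side $1/2$, so for each output the coefficients of $g$ are within $4\varepsilon$ of those of the target in $\ell_1$ norm. Summing over the outputs,
$$\sum_{e\in G}\Big\|\boldsymbol z_e-\frac{\boldsymbol 1}{rN}\Big\|_1\le4\varepsilon r\le\frac18.$$
At most $N/4$ terms of this sum exceed $1/(2N)$.

Given a mask on $V$, call an index $e$ *exceptional* if, for some $I\subseteq[n]$, the vector $\boldsymbol z=\sum_{t\in I}U_{e,t}\boldsymbol v_t$ has at least $r/2$ nonzero coordinates and $\|\boldsymbol z\|_{\max}\le2/N$. Every $e\in G$ whose term is at most $1/(2N)$ is exceptional. So a ticket yields at least $N/2$ exceptional indices.

**Step 3: exceptional indices are rare.** Fix $V$ satisfying (E2) and a mask on $V$. We work with the unconditioned distribution of $U$. For $I\subseteq[n]$, let $A_I$ be the matrix with rows $\boldsymbol v_t$ for $t\in I$, and let $s$ be its rank. Only sets $I$ for which $A_I$ has at least $r/2$ nonzero columns can make $e$ exceptional.

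*Case $s\ge r/2$.* Choose a nonzero $s\times s$ minor of $A_I$. By (E2), its absolute value exceeds $N^{-1/4}$. Condition on the $U_{e,t}$ with $t$ outside its rows. The corresponding $s$ coordinates of $\boldsymbol z$ then have density at most $2^{-s}N^{1/4}$, so
$$\mathbb P(\|\boldsymbol z\|_{\max}\le2/N)\le(2/N)^sN^{1/4}.$$
We have $s\ge\lceil r/2\rceil$, and there are at most $2^n\le N^{r/4}$ sets $I$. The total probability of this case is thus $O(N^{-1/4})$.

*Case $s<r/2$.* By (E2), $s$ equals the size of a largest matching among the nonzero entries of $A_I$. By König's theorem, $A_I$ is covered by $s$ lines. It has more than $s$ nonzero columns, so one of these lines is a row $t$. The remaining rows are covered by $s-1$ lines, and so have rank at most $s-1$.

Take a nonzero $s\times s$ minor, which must use row $t$. Replacing that row by any other row of $A_I$ makes the minor zero. Replacing it by $\boldsymbol z$ therefore multiplies the minor by $U_{e,t}$. If $\|\boldsymbol z\|_{\max}\le2/N$, the new determinant has absolute value at most $2\,r!/N$. This forces $|U_{e,t}|\le2\,r!\,N^{-3/4}$. The probability that this holds for some $t\in[n]$ is $o(1)$.

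Each index is thus exceptional with probability at most some $p_N=o(1)$ that does not depend on $V$ or its mask. These events are independent, since they involve different rows of $U$. By a union bound over the $2^{nr}$ masks on $V$, the probability that some mask has at least $N/2$ exceptional indices is at most $2^{nr}2^Np_N^{N/2}=o(1)$. Together with Steps 1 and 2, this proves the theorem. □

## D RANDOM SUBSET-SUM THEOREM

The following is a consequence of Lueker (1998, Corollary 3.3) and Markov's inequality. It is used for this distribution by Pensia et al. (2020) and by da Cunha et al. (2022, Section 4.2).

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $Z_1,\dots,Z_t$ be independent copies of $\sigma(U)V$, where $U$ and $V$ are independent $\mathrm{Unif}([-1,1])$ variables. If $\theta,\eta\in(0,1/2]$ and $t\ge C_1\log\frac1{\theta\eta}$, then with probability at least $1-\eta$, for every $z\in[-1,1]$ there is $I\subseteq[t]$ with $\big|z-\sum_{u\in I}Z_u\big|\le\theta$.*
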